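# On the Optimal Error Exponent of Two-Node Zero-Rate Hypothesis Testing for Markov Sources with Common Support: Modular Sums in Place of Types

Claude

*Autonomous unpublished manuscript*

**Abstract:** In distributed hypothesis testing with memoryless, fully supported observations and sublinear communication, sending empirical distributions (types) attains the optimal error exponent. We show that this principle fails for sources with memory, and we determine what replaces it. Two nodes observe the components of a finite, irreducible and aperiodic Markov chain whose allowed transitions are the same under both hypotheses. First, we characterize the optimal zero-rate Bayesian error exponent as a limit of convex programs, with a converse that covers interactive protocols. The exponent is approached within $\epsilon$ by a one-round scheme in which each node sends $O(\log(1/\epsilon))$ bits, whatever the sample size, and the center adds two residues modulo an integer. Second, we give a source with four-letter alphabets in which each node sees independent uniform symbols under both hypotheses. Types of every fixed order have exponent zero, yet two checksums and the first sample determine the centralized likelihood ratio exactly. Finally, the limit cannot be replaced by a computable expression: in a family of sources with uniform marginal processes and growing alphabets, it is undecidable whether the exponent is zero or equals the centralized value.

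**Keywords:** hypothesis testing; distributed system; Markov source; error exponent; method of types

## 1. Introduction

In distributed hypothesis testing (DHT), separate nodes observe correlated data and send short messages to a center, which must identify the joint law. The best understood regime is zero rate, where the number of bits is sublinear in the sample size. For memoryless sources with full support, it is then optimal to send the marginal types [1–4]. Tong, Xu and Huang [5] showed that the Bayesian exponent of the types is already attained by one empirical mean per node, with the center comparing the sum of these means to a threshold. They offered this as a justification for exchanging averaged statistics in federated learning.

Distributed data are often time series, and the natural extension is to average features over windows of consecutive samples. Shalaby and Papamarcou [6] supported this extension for Markov sources under a positivity condition on the transition probabilities. However, positivity excludes buffers, counters and other systems that obey a conservation law. This paper asks whether averaged statistics remain optimal for such sources, and what the nodes should send if they do not. We consider two nodes and irreducible aperiodic chains. As in [5], the hypotheses are required to be mutually absolutely continuous, but not to have full support.

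Our first contribution, in Section 4, is the optimal zero-rate Bayesian exponent of every such source. A sum of two local features is still optimal, but the features need not be averages, and they may depend on the first and last samples. Each feature can be very large while the sum stays bounded. The nodes therefore send their rounded features *modulo an integer*, and a constant number of bits comes arbitrarily close to the optimum. The matching converse holds for all encoders and any number of rounds.

Second, Section 5 shows that types can lose the entire exponent. For a queue that holds one bit, neither node alone has any information about the hypothesis, and types of any fixed order give only polynomially small error. Nevertheless, two checksums match the centralized test at every sample size. Adding a second buffer gives a family of sources for which it is undecidable whether such checksums exist. The limit in our formula is therefore unavoidable.

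## 2. Problem Formulations

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets, and let $Z_t=(X_t,Y_t)$ take values in $\mathcal Z\subseteq\mathcal X\times\mathcal Y$. The two equally likely hypotheses are

$$\mathsf H_i:\ Z_1,\dots,Z_n\text{ is a stationary Markov chain with transition matrix }W_i,\qquad i=0,1.\tag{1}$$

Node 1 observes $X^n$ and node 2 observes $Y^n$. We call the source *regular* if $W_0$ and $W_1$ are irreducible and aperiodic and have the same zero entries.

For a regular source, let $P_n^{(i)}$ be the law of $Z^n$ under $\mathsf H_i$, and let $\Omega_n$ be the common support, whose elements are the *allowed paths*. Fix $\kappa\ge1$ such that all stationary probabilities and all positive transition probabilities are at least $e^{-\kappa}$. Then

$$D(Q\|P_n^{(i)})\le\kappa n\quad\text{for every distribution }Q\text{ on }\Omega_n.\tag{2}$$

Fix also $\ell\ge1$ such that every state leads to every state by an allowed path with exactly $\ell$ intermediate states. Logarithms are natural.

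### 2.1. Zero-Rate Hypothesis Testing

In a *protocol*, the nodes and the center exchange messages over any number of rounds, and the decision $\hat{\mathsf H}$ is a function of the transcript. The *size* of the protocol is the number of possible transcripts. The inputs that produce a given transcript form a rectangle $\mathcal A\times\mathcal B\subseteq\mathcal X^n\times\mathcal Y^n$. We consider deterministic protocols, since a random seed can be fixed at its best value.

The optimal zero-rate exponent is

$$E\triangleq\sup\ \liminf_{n\to\infty}-\frac1n\log\mathbb P_n(\hat{\mathsf H}\ne\mathsf H),\tag{3}$$

where the supremum is over sequences of protocols of size $e^{o(n)}$. We write $E_{\rm c}$ for the centralized exponent, obtained when the center sees $Z^n$. Clearly $E\le E_{\rm c}$.

### 2.2. Type-Based Hypothesis Testing

The *type of order $k$* of a sequence records how often each word of length $k$ occurs in it. A scheme is *type-based of order $k$* if its decision depends only on the order-$k$ types of $X^n$ and $Y^n$ and on the end states $Z_1,Z_n$. This class includes every test based on empirical means of features of $k$ consecutive local samples. The schemes of [5] have order one.

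## 3. Related Works

DHT under communication constraints was studied by Ahlswede and Csiszár [7] and by Han [1]. For memoryless sources with full support, the zero-rate exponents were determined in [1–4], and Watanabe [8] attained the optimal trade-off with a sum of local empirical means. The support condition was relaxed for sources with common information in [9], and messages of constant length were studied in [2,10].

The closest work on sources with memory is [6]. Under positivity, it expresses the Neyman–Pearson exponent for fixed message sets as an infimum of divergence rates over stationary processes that have the marginal processes of the null hypothesis. This infimum vanishes when the marginal processes agree under both hypotheses. Theorems 1 and 2 below show that the formula does not extend to all regular sources. Achievable exponents for general sources at positive rates appear in [11].

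Several of our tools have earlier origins.

- Separating two divergence balls by an additive feature follows [5,8]. We add a bound on the range of the sum.
- Recovering a sum from residues goes back to Körner and Marton [12]; see [13] for real-valued sums.
- The converse uses Witsenhausen's maximal correlation argument [14] and extrapolates an acceptance probability in a parameter, in the spirit of Razborov [15].
- The checksum in Section 5 has the form of the Varshamov–Tenengolts syndrome [16]. The identity behind it is a form of Little's law [17], which is used for latency measurement in [18].
- The queue is a row of the stochastic six-vertex model [19], and its output property is an analogue of Burke's theorem [20].

Uncomputability caused by memory is known for channel capacity [21], and word problems have been used to prove undecidability in network coding [22].

## 4. Zero-Rate Hypothesis Testing for Markov Sources

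We first define the quantity that determines the exponent.

**Definition 1.** *For $n\ge2$, the two views of an allowed path are*

$$U_1\triangleq(Z_1,Z_n,X^n),\qquad U_2\triangleq(Z_1,Z_n,Y^n).$$

*For distributions on $\Omega_n$, write $Q^{(0)}\sim Q^{(1)}$ if each view has the same law under $Q^{(0)}$ as under $Q^{(1)}$. Define*

$$e_n\triangleq\min_{Q^{(0)}\sim Q^{(1)}}\ \max_{i\in\{0,1\}}D\big(Q^{(i)}\|P_n^{(i)}\big).\tag{4}$$

Problem (4) is a finite convex program, and $0\le e_n\le\kappa n$. The end states carry only a bounded number of bits, but they cannot be omitted. For the source of Section 5.1, $e_n$ grows linearly, whereas the same minimum without end states is zero.

**Theorem 1.** *For every regular source, the limit below exists and*

$$E=\lim_{n\to\infty}\frac{e_n}{n}=\inf_{L\ge2}\frac{e_L+\kappa(\ell+1)}{L+\ell}.\tag{5}$$

*Moreover, the following hold for every $\epsilon\in(0,1/2)$.*

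*(i) A one-round scheme with $O(\log(1/\epsilon))$ bits per node has exponent at least $E-\epsilon$. The implied constant depends only on the source.*

*(ii) There is $R>0$ such that no sequence of protocols of size at most $e^{nR}$ has exponent above $E+\epsilon$.*

We establish achievability in Sections 4.1 and 4.2 and the converse in Section 4.3.

### 4.1. Optimal Feature

Call $h:\Omega_n\to\mathbb R$ *additive* if $h=f_1(U_1)+f_2(U_2)$ on $\Omega_n$ for some real functions $f_1,f_2$. The next lemma gives an additive statistic whose margin is a fixed fraction of its range.

**Lemma 1.** *For all integers $n\ge2$ and $q\ge1$, there are an additive $h$ with $|h|\le1$ on $\Omega_n$ and a threshold $\tau$ such that*

$$\max\Big\{P_n^{(0)}\big(h>\tau-\tfrac1q\big),\ P_n^{(1)}\big(h<\tau+\tfrac1q\big)\Big\}\le\exp\Big(-e_n+\frac{\kappa n}{q}\Big).\tag{6}$$

**Proof.** See Appendix A. □

The lemma bounds only the sum. It gives no bound on $f_1$ or $f_2$, so quantizing them directly need not produce short messages.

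### 4.2. The Coding Strategy and Decision Rule

Take $f_1,f_2,\tau$ from Lemma 1, and round the features to

$$F_j\triangleq\big\lfloor qf_j(U_j)+\tfrac12\big\rfloor,\qquad j=1,2.$$

Node 1 sends $(X_1,X_n)$. For each of the $|\mathcal Y|^2$ possible values of $(Y_1,Y_n)$, it also sends the corresponding $F_1$ modulo $2q+2$, using $0$ for impossible values. Node 2 acts symmetrically. The center learns the end states, selects the two relevant residues and adds them.

On every allowed path, the integer $T\triangleq F_1+F_2$ satisfies

$$qh-1<T\le qh+1.\tag{7}$$

Hence $T\in\{-q,\dots,q+1\}$, so $T$ is determined by its residue. The center decides $\mathsf H_1$ if and only if $T>q\tau$.

**Proposition 1.** *This scheme uses at most $|\mathcal X|^2(2q+2)^{|\mathcal Y|^2}$ messages at node 1 and $|\mathcal Y|^2(2q+2)^{|\mathcal X|^2}$ messages at node 2. Its error probability is at most $\exp(-e_n+\kappa n/q)$.*

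**Proof.** By (7), deciding $\mathsf H_1$ implies $h>\tau-1/q$, and deciding $\mathsf H_0$ implies $h<\tau+1/q$. Now apply (6). □

### 4.3. The Converse Result

The classical converse [3] changes a few symbols at each node separately. With forbidden transitions, such changes can leave the support. We use the following lemma instead.

**Lemma 2.** *Let $Q_0,Q_1$ be distributions on a finite set $\mathcal U_1\times\mathcal U_2$ with the same support and the same two marginals. For every $\eta>0$, there is $\delta\in(0,\eta]$ such that, for all $m\ge1$, $\mathcal A\subseteq\mathcal U_1^m$ and $\mathcal B\subseteq\mathcal U_2^m$,*

$$Q_0^{\otimes m}(\mathcal A\times\mathcal B)\ge e^{-\delta m}\quad\Longrightarrow\quad Q_1^{\otimes m}(\mathcal A\times\mathcal B)\ge e^{-\eta m}.$$

**Proof.** See Appendix B. □

We apply it to independent blocks of length $L$ joined by short bridges.

**Proposition 2.** *For every $L\ge2$ and $\epsilon>0$, there is $R>0$ such that, for all large $n$, every protocol of size at most $e^{nR}$ satisfies*

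$$-\frac1n\log\mathbb P_n(\hat{\mathsf H}\ne\mathsf H)\le\frac{e_L+\kappa(\ell+1)}{L+\ell}+\epsilon.$$

**Proof.** See Appendix C. □

Apply Proposition 2 to the schemes of Proposition 1, and then let $q\to\infty$ and $\epsilon\to0$. This gives

$$\limsup_{n\to\infty}\frac{e_n}{n}\le\inf_{L\ge2}\frac{e_L+\kappa(\ell+1)}{L+\ell}\le\liminf_{L\to\infty}\frac{e_L}{L},$$

so the three quantities are equal. Proposition 1 with $q=n$ attains this value at zero rate, and Proposition 2 shows that it cannot be exceeded. Part (i) follows by taking $q=\lceil\kappa/\epsilon\rceil$, and part (ii) follows from Proposition 2 with a nearly optimal $L$. This proves Theorem 1.

**Remark 1.** *For memoryless sources, (5) reduces to the two-node exponent $E^*$ of [5], which is the one-letter version of (4) without end states. Superadditivity and convexity of the divergence give $e_n\ge nE^*$. Products of one-letter optimizers with fixed end states give $e_n\le(n-2)E^*+2\kappa$.*

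## 5. The Limits of Type-Based Hypothesis Testing

Call a source *locally uniform* if $X^n$ is uniform on $\mathcal X^n$ and $Y^n$ is uniform on $\mathcal Y^n$, for every $n$ and under both hypotheses.

**Proposition 3.** *Consider a regular, locally uniform source with rational transition probabilities. For every $k$ there is $c_k$ such that, for all large $n$, every type-based scheme of order $k$ has error probability at least $n^{-c_k}$.*

**Proof.** See Appendix D. □

Our examples are stationary finite-state machines with state $S_t$, input $A_t$ and output $B_t$. We put them in the form (1) as follows. Choose a *tag* $\sigma_t$ in a finite cyclic group. The tag must be a function of the transition $(S_{t-1},A_t,B_t,S_t)$, and $(A_t,B_t,\sigma_t)$ must determine that transition. With independent uniform keys $K_t$, set

$$X_t=(A_t,K_t),\qquad Y_t=(B_t,K_t+\sigma_t).\tag{8}$$

Then $Z_t$ is equivalent to the transition together with the key. It is therefore a Markov chain, and the keys do not affect the likelihood ratio. The source is regular if both hypotheses allow the same transitions and every state leads to every state in some fixed number of steps. It is locally uniform if $A^n$ and $B^n$ are each uniform.

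### 5.1. A Source on Which Types Lose the Whole Exponent

Consider a queue that stores one bit. At time $t$ it holds $J_{t-1}$, a bit $a_t$ arrives, and a bit $b_t$ departs. If $a_t=J_{t-1}$, then $b_t=J_t=a_t$. Otherwise,

$$(b_t,J_t)=\begin{cases}(0,1)&\text{with probability }\theta,\\(1,0)&\text{with probability }1-\theta.\end{cases}\tag{9}$$

Write $\mathrm{Ber}(\theta)$ for the Bernoulli law. Rule (9) immediately gives the following property.

**(B)** If $J_{t-1}+a_t$ equals $0,1,2$ with probabilities $\frac{1-\theta}2,\frac12,\frac\theta2$, then $b_t$ is uniform and independent of $J_t\sim\mathrm{Ber}(\theta)$.

Let $J_0\sim\mathrm{Ber}(\theta)$, and let the arrivals be independent uniform bits. By (B) and induction, $b^n$ is uniform and independent of $J_n\sim\mathrm{Ber}(\theta)$. Under $\mathsf H_i$ we take $\theta=\theta_i$, where $\theta_0=1/10$ and $\theta_1=9/10$. The *queue source* is (8) with $A_t=a_t$, $B_t=b_t$ and $\sigma_t=S_t=J_t$, so that $|\mathcal X|=|\mathcal Y|=4$.

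**Theorem 2.** *The queue source is regular and locally uniform, and type-based schemes of every fixed order have exponent zero on it. However, for every $n$, the likelihood ratio of $Z^n$ is determined by $Z_1$ and the two checksums*

$$\sum_{s=1}^n(n+1-s)a_s\ \bmod(2n+3),\qquad\sum_{s=1}^n(n+2-s)b_s\ \bmod(2n+3).\tag{10}$$

*Consequently, $E=E_{\rm c}=\log(5/4)$.*

**Proof.** See Appendix E. □

The queue conserves ones, and the hypothesis governs how long they wait. The total waiting time is a sum of departure times minus a sum of arrival times. Types discard exactly these times.

**Remark 2.** *Forbidden transitions are essential. Suppose that a regular source is locally uniform and that some state may precede and follow every state. Placing that state at both ends of a path drawn from $P^{(i)}_{n-2}$ gives a feasible pair in (4) with divergences at most $3\kappa$. Hence $E=0$.*

### 5.2. The Limit in the Formula Is Unavoidable

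The conservation law of the queue is visible in a single transition. In general, no algorithm can tell whether a source has such a law.

**Theorem 3.** *There is a computable sequence of regular, locally uniform sources with rational transition probabilities and $E_{\rm c}=\log(5/4)$ such that each has either $E=0$ or $E=\log(5/4)$, and no algorithm decides which. In particular, for regular sources with rational transition probabilities, no algorithm approximates $E$ within $0.1$ or decides whether type-based schemes attain $E$.*

By the Novikov–Boone theorem [23], there is a finitely presented group $G_0$ for which no algorithm decides whether a given word $w$ equals the identity. Given $w$, put

$$G=G_0*\langle\zeta\rangle,\qquad\gamma=w\zeta w^{-1}\zeta^{-1},$$

where $\langle\zeta\rangle$ is infinite cyclic. If $w=1$, then $\gamma=1$. Otherwise $\gamma$ has infinite order, by the normal form theorem for free products [23].

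*Letters.* Present $G$ as a monoid by including the inverse generators and the relators $xx^{-1}$ and $x^{-1}x$. Let $\Delta$ contain a letter $[p]$ for each word $p$ that is a generator, a prefix of a relator, or a prefix of $\gamma$. The empty word gives the blank letter $\square$. We use three kinds of *rules*:

- $c\,\square\leftrightarrow\square\,c$, for every $c\in\Delta$;
- $[p][x]\leftrightarrow[px]\,\square$, whenever $x$ is a generator and $[px]\in\Delta$;
- $[p]\,\square\leftrightarrow\square\,\square$, whenever $p$ is a relator.

The rules preserve length and the product in $G$. With enough blanks, they can expand $[\gamma]$ into generators and insert or delete any relator. Therefore,

$$\gamma=1\quad\Longrightarrow\quad[\gamma]\,\square^{r-1}\text{ can be transformed into }\square^r\text{ for some }r.\tag{11}$$

*Moves.* Let $\Sigma=(\Delta\cup\{\#\})\times\{0,1\}$, so that each symbol has a letter and a bit. A *move* acts on two adjacent symbols. It either applies a rule to their letters and keeps their bits, or performs the exchange

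$$(\#,1)(\square,\beta)\ \leftrightarrow\ (\#,0)([\gamma],\beta),\qquad\beta\in\{0,1\}.\tag{12}$$

Let $\approx$ be the equivalence relation on $\Sigma^2$ generated by the moves. It is computable from $w$.

*The machine.* A first buffer stores a symbol $I_{t-1}\in\Sigma$, with $I_0$ uniform and independent of $J_0\sim\mathrm{Ber}(\theta_i)$. At time $t$, a uniform symbol $A_t\in\Sigma$ arrives, and $(V_t,I_t)$ is drawn uniformly from the $\approx$-class of $(I_{t-1},A_t)$. The bit $a_t$ of $V_t$ then enters the queue (9) with $\theta=\theta_i$. The output $B_t$ consists of the letter of $V_t$ and the departing bit $b_t$. We apply (8) with state $S_t=(I_t,J_t)$ and a tag that encodes $(S_{t-1},S_t)$.

**Proposition 4.** *This source is regular and locally uniform, has rational transition probabilities, and has $E_{\rm c}=\log(5/4)$. If $\gamma$ has infinite order, then $E=E_{\rm c}$.*

**Proof.** See Appendix F. □

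**Proposition 5.** *If $\gamma=1$, then the sequence $e_n$ is bounded, and so $E=0$.*

**Proof.** See Appendix G. □

Together with Proposition 3 and the inequality $\log(5/4)>0.2$, these two propositions prove Theorem 3.

## 6. Discussion

Two conclusions of the memoryless theory separate once memory is present. A sum of two local features remains optimal for every regular source, provided that the features may use the end states. The features can no longer be taken to be averages over a fixed window. The usual explanation of zero-rate results, that the center can reliably learn only the marginal laws, therefore does not carry over.

The gain survives the Gaussian channels of [5], where node $j$ has $m\sim n/\mu$ channel uses, power $p_j$ and noise variance $\sigma_j^2$. Let $q$ grow so slowly that each node has at most $m$ messages, and use orthogonal codewords. The union bound gives decoding error at most $m\exp(-mp_j/(4\sigma_j^2))$. Thus the exponent

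$$\min\Big\{E,\ \frac{p_1}{4\mu\sigma_1^2},\ \frac{p_2}{4\mu\sigma_2^2}\Big\}$$

is achievable. For the queue source, this equals the centralized exponent at finite power, while type-based encoders of fixed order have exponent zero at every power.

Theorem 1 is proved for two nodes, common support and the Bayesian criterion. Its features come from a convex program of exponential size, so the general scheme need not be efficient, although the checksums (10) are. The alphabets in Theorem 3 grow with $w$, and we do not exhibit a single source whose exponent is an uncomputable number.

## 7. Conclusions

We determined the optimal zero-rate Bayesian exponent for two nodes observing a regular Markov source, and showed that modular sums with constant-length messages approach it. Types of every fixed order can have exponent zero even when the optimum equals the centralized exponent, and no algorithm recognizes when this happens.

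## Appendix A. Proof of Lemma 1

Put $t=e_n-\kappa n/q$. If $t\le0$, the claim is trivial. Otherwise, consider the nonempty compact convex sets of distributions

$$\mathcal C_i=\{Q:D(Q\|P_n^{(i)})\le t\},\qquad i=0,1.$$

Let $\mathcal H$ be the space of additive functions. Its annihilator $\mathcal H^\perp$ consists of the signed measures on $\Omega_n$ whose marginals on both views vanish.

Take $Q_i\in\mathcal C_i$ and $\xi\in Q_1-Q_0+\mathcal H^\perp$. The total mass of $\xi$ is zero, so its positive and negative parts $\xi^\pm$ both have mass $d=\|\xi\|_1/2$. Moreover,

$$\frac{Q_0+\xi^+}{1+d}\sim\frac{Q_1+\xi^-}{1+d}.$$

By convexity and (2), these distributions have divergence at most $t+d\kappa n$ from $P_n^{(0)}$ and $P_n^{(1)}$, respectively. Hence $e_n\le t+d\kappa n$, that is, $d\ge1/q$. By the duality of $\ell_1$ and $\ell_\infty$,

$$\max_{h\in\mathcal H,\ \|h\|_\infty\le1}\big(\mathbb E_{Q_1}h-\mathbb E_{Q_0}h\big)=\min_{\xi\in Q_1-Q_0+\mathcal H^\perp}\|\xi\|_1\ge\frac2q.$$

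By the minimax theorem, a single such $h$ works for all $(Q_0,Q_1)\in\mathcal C_0\times\mathcal C_1$. Thus there is $\tau$ with

$$\mathbb E_Qh\le\tau-1/q\ \text{ on }\mathcal C_0,\qquad\mathbb E_Qh\ge\tau+1/q\ \text{ on }\mathcal C_1.$$

Suppose that the event $\mathcal F=\{h>\tau-1/q\}$ is nonempty. Under $P_n^{(0)}(\cdot\mid\mathcal F)$, the mean of $h$ exceeds $\tau-1/q$, so this conditional law lies outside $\mathcal C_0$. Its divergence from $P_n^{(0)}$ is $-\log P_n^{(0)}(\mathcal F)$, and therefore $P_n^{(0)}(\mathcal F)<e^{-t}$. The other bound is symmetric.

## Appendix B. Proof of Lemma 2

Let $\mu_1,\mu_2$ be the common marginals, and discard symbols of probability zero. For $z\in\mathbb C$, put $Q_z=(1-z)Q_0+zQ_1$ and define the matrix

$$M_z(u,v)=\frac{Q_z(u,v)}{\sqrt{\mu_1(u)\mu_2(v)}}.$$

Regard the common support as a bipartite graph. For each connected component $c$, let $\alpha_c$ and $\beta_c$ be the unit vectors obtained by restricting $\sqrt{\mu_1}$ and $\sqrt{\mu_2}$ to $c$ and normalizing. Since the marginals agree, $M_z\beta_c=\alpha_c$ and $M_z^{\mathsf T}\alpha_c=\beta_c$ for all $z$. Hence

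$$M_z=\sum_c\alpha_c\beta_c^{\mathsf T}+N_z,\qquad N_z=(1-z)N_0+zN_1,$$

where $N_z$ acts between the orthogonal complements of these vectors. In operator norm, $\|M_z\|=\max\{1,\|N_z\|\}$.

We claim that $\rho\triangleq\max\{\|N_0\|,\|N_1\|\}<1$. Otherwise, for some $i$, there are real functions $f,g$ with unit second moments and mean zero on every component such that $\mathbb E_{Q_i}[f(U_1)g(U_2)]\ge1$. Then $\mathbb E_{Q_i}(f-g)^2\le0$, so $f(u)=g(v)$ on every edge. Thus $f$ is constant on each component, hence zero, which is a contradiction.

For $t\in[0,1]$ we have $\|N_z\|\le\rho+2|z-t|$. Consequently $\|M_z\|\le1$ on

$$\mathcal D=\{z:\operatorname{dist}(z,[0,1])<(1-\rho)/2\}.$$

The polynomial

$$\varphi(z)=Q_z^{\otimes m}(\mathcal A\times\mathcal B)=\Big(\mathbf 1_{\mathcal A}\sqrt{\mu_1^{\otimes m}}\Big)^{\mathsf T}M_z^{\otimes m}\Big(\mathbf 1_{\mathcal B}\sqrt{\mu_2^{\otimes m}}\Big)$$

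therefore satisfies $|\varphi|\le1$ on $\mathcal D$.

Because the supports agree, there is an interval $\mathcal I=[t_0,1]$ with $0<t_0<1$ on which $Q_t\le e^{\eta/2}Q_1$ entrywise. If $\varphi(1)<e^{-\eta m}$, then $|\varphi|\le e^{-\eta m/2}$ on $\mathcal I$. For a polynomial bounded by one on $\mathcal D$, the two-constants theorem [24] states that

$$|\varphi(0)|\le\big(\max_{\mathcal I}|\varphi|\big)^{\lambda},$$

where $\lambda\in(0,1)$ is the harmonic measure of $\mathcal I$ at $0$ in the domain $\mathcal D\setminus\mathcal I$. Thus $\varphi(0)\le e^{-\lambda\eta m/2}$. Since $\lambda$ does not depend on $m$, $\mathcal A$ or $\mathcal B$, the choice $\delta=\lambda\eta/4$ proves the contrapositive of the lemma.

## Appendix C. Proof of Proposition 2

Mix both members of an optimal pair for $e_L$ with the same small proportion of $P_L^{(0)}$. This gives $Q_0\sim Q_1$, both with support $\Omega_L$, such that $D(Q_i\|P_L^{(i)})\le e_L+\epsilon$. A path is determined by its views, so Lemma 2 applies to this pair.

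By Hoeffding's inequality, there is $c>0$ such that, for both $i$ and all $m$,

$$Q_i^{\otimes m}\Big(\sum_{j=1}^m\log\frac{Q_i(\omega_j)}{P_L^{(i)}(\omega_j)}>m(e_L+2\epsilon)\Big)\le e^{-cm}.\tag{A1}$$

Let $\delta$ be given by Lemma 2 for $\eta=\min\{c/2,\epsilon\}$. Set $R=\delta/(2(L+\ell))$ and $m=\lfloor n/(L+\ell)\rfloor$. For large $n$, we have $e^{nR}\le e^{\delta m}$.

Define an injection $\iota:\Omega_L^m\to\Omega_n$ as follows. Between consecutive blocks, insert $\ell$ states that depend only on the two adjacent end states. Then complete the path by a tail of length less than $L+2\ell$ that depends only on the final state of the last block. By the Markov property,

$$P_n^{(i)}\big(\iota(\omega_1,\dots,\omega_m)\big)\ge e^{-\kappa(L+2\ell)}e^{-\kappa(\ell+1)m}\prod_{j=1}^mP_L^{(i)}(\omega_j).\tag{A2}$$

Both views contain the end states. The $X$-sequence of the image is therefore a function of the first views of the blocks, and its $Y$-sequence is a function of their second views. Hence the preimage of each transcript is a rectangle in the views.

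One of these rectangles, say $\mathcal R$, has $Q_0^{\otimes m}(\mathcal R)\ge e^{-\delta m}$. By Lemma 2, $Q_i^{\otimes m}(\mathcal R)\ge e^{-\eta m}$ for both $i$. With (A1), this gives, for large $m$,

$$\big(P_L^{(i)}\big)^{\otimes m}(\mathcal R)\ge(e^{-\eta m}-e^{-cm})e^{-m(e_L+2\epsilon)}\ge\tfrac12e^{-m(e_L+3\epsilon)}.$$

The decision is constant on $\iota(\mathcal R)$, so it is wrong there under one hypothesis. By (A2),

$$\mathbb P_n(\hat{\mathsf H}\ne\mathsf H)\ge\tfrac14e^{-\kappa(L+2\ell)}\exp\big(-m[e_L+\kappa(\ell+1)+3\epsilon]\big).$$

Since $m\le n/(L+\ell)$ and $L+\ell\ge3$, the claim follows with $2\epsilon$ in place of $\epsilon$. As $\epsilon$ was arbitrary, this suffices.

## Appendix D. Proof of Proposition 3

We may assume $k\ge2$. Consider the directed graph with vertex set $\Omega_{k-1}$ and edge set $\Omega_k$, in which each word leads from its prefix to its suffix. This graph is strongly connected. By stationarity, each $P_k^{(i)}$ is a positive rational circulation on it. Let $d$ be a common denominator of both circulations, and let $N$ be the largest multiple of $d$ with $N+k-1\le n$.

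Fix a vertex $v$. Let $\mathcal T_i$ be the set of closed walks at $v$ that use each edge $\omega$ exactly $N_\omega=NP_k^{(i)}(\omega)$ times. Let $N_u$ be the sum of $N_\omega$ over the edges leaving $u$. By the BEST theorem [25], a connected Eulerian multigraph with out-degrees $N_u$ has at least $\prod_u(N_u-1)!$ Euler tours. Hence

$$|\mathcal T_i|\ge\frac{\prod_u(N_u-1)!}{\prod_\omega N_\omega!}.$$

The ratios $N_\omega/N_u$ are exactly the transition probabilities under $\mathsf H_i$. Therefore

$$P^{(i)}_{N+k-1}(\mathcal T_i)\ge P_{k-1}^{(i)}(v)\prod_u\frac1{N_u}\Bigg[N_u!\prod_{\omega\text{ leaving }u}\frac{(N_\omega/N_u)^{N_\omega}}{N_\omega!}\Bigg].$$

Each bracket is the probability of a type class under its own type, and so is at least $(N+1)^{-|\mathcal Z|}$ [26]. Append one fixed continuation of fewer than $d$ states to reach length $n$. For large $n$, the resulting set has $P_n^{(i)}$-probability at least $2n^{-c_k}$, for a suitable $c_k$.

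The laws $P_k^{(0)}$ and $P_k^{(1)}$ have the same $X$-marginal and the same $Y$-marginal. Thus all paths in the two resulting sets have the same pair of order-$k$ types and the same end states. The scheme makes one decision on all of them, and it errs on one of the two sets.

## Appendix E. Proof of Theorem 2

Every queue state leads to every queue state in one step, and both hypotheses allow the same transitions. Thus the source is regular. It is locally uniform by (B), so Proposition 3 applies.

The variable $J_t-b_t$ is $0$ when $a_t=J_{t-1}$, and it is $+1$ or $-1$ in the two cases of (9). Including the law of $J_0$, we obtain

$$\log\frac{P_n^{(1)}}{P_n^{(0)}}=\Lambda\log9,\qquad\Lambda\triangleq2J_0-1+\sum_{t=1}^n(J_t-b_t).\tag{A3}$$

The queue conserves ones, so $J_t=J_0+\sum_{s\le t}(a_s-b_s)$. Summing over $t$ gives

$$\Lambda=(n+2)J_0-1+\sum_{s=1}^n(n+1-s)a_s-\sum_{s=1}^n(n+2-s)b_s.\tag{A4}$$

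The state $Z_1$ determines $J_0=b_1+J_1-a_1$. Together with (10), it therefore determines $\Lambda$ modulo $2n+3$. By (A3), $|\Lambda|\le n+1$, so $\Lambda$ itself is determined. This takes $O(\log n)$ bits, and hence $E=E_{\rm c}$.

Each arrival is uniform and independent of the past. The variables $J_t-b_t$ are thus independent of each other and of $J_0$, and they take the values $-1,0,1$ with probabilities $\frac{1-\theta}2,\frac12,\frac\theta2$. By Chernoff's theorem [26] and the symmetry between the hypotheses,

$$E_{\rm c}=-\log\big(\tfrac12+\sqrt{\theta_0\theta_1}\big)=\log(5/4).$$

## Appendix F. Proof of Proposition 4

The first buffer preserves the uniform law on $\Sigma^2$. By induction, $V_1,\dots,V_n,I_n$ are independent and uniform, and they are independent of $J_0$. Property (B) then shows that the machine is stationary and that $B^n$ is uniform.

The step with $(V_t,I_t)=(I_{t-1},A_t)$ and $(b_t,J_t)=(J_{t-1},a_t)$ is always allowed. Two such steps with suitable inputs lead from any state to any state. Hence the source is regular and locally uniform.

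A transition determines $V_t$, because $a_t=b_t+J_t-J_{t-1}$. Its probability is a product of rational factors, and only the queue factor depends on the hypothesis. Thus (A3), (A4) and the computation of $E_{\rm c}$ remain valid.

Now suppose that $\gamma$ has infinite order. Choosing a representative of each coset $\langle\gamma\rangle g$ gives a function $\Phi:G\to\mathbb Z$ with

$$\Phi(\gamma g)=\Phi(g)+1\quad\text{for all }g\in G.$$

For $\mathbf u\in\Sigma^{n+1}$, set $\phi_s(\mathbf u)=0$ if the letter at position $s$ is not $\#$. Otherwise, set $\phi_s(\mathbf u)=\Phi(g)$, where $g$ is the product of the letters after position $s$ and before the next $\#$ or the end of the word.

For every $s$, the quantity $\operatorname{bit}_s(\mathbf u)+\phi_s(\mathbf u)$ is invariant under all moves. Indeed, no move changes the positions of $\#$, and a rule changes neither a bit nor any of these products. The exchange (12) at position $s$, read from left to right, lowers that bit by one and multiplies the corresponding $g$ on the left by $\gamma$.

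The first buffer transforms $\mathbf u=I_0A_1\cdots A_n$ into $\mathbf v=V_1\cdots V_nI_n$ by moves, acting at time $t$ on positions $t$ and $t+1$. Therefore,

$$a_s=\big[\operatorname{bit}_s(\mathbf u)+\phi_s(\mathbf u)\big]-\phi_s(\mathbf v),\qquad1\le s\le n.$$

The bracket is a function of $U_1$. The last term depends only on the letters of $\mathbf v$, so it is a function of $U_2$. By (A4), $\Lambda$ is a sum of integer-valued functions of the two views. Sending these modulo $2n+3$, with the end states handled as in Section 4.2, conveys $\Lambda$ exactly with $O(\log n)$ bits. Hence $E=E_{\rm c}$.

## Appendix G. Proof of Proposition 5

We construct a feasible pair for (4) that follows the true transition laws at all but a bounded number of times. When $\gamma=1$, moves can change the law of the stored bit without changing the law of either view.

**Step 1: a coupling.** Take $r$ from (11), and let $\mathcal W\subseteq\Delta^r$ be the set of words reachable from $\square^r$ by rules. Identify $(\beta,p)\in\{0,1\}\times\mathcal W$ with the word that has letters $\#p$ and first bit $\beta$. Its other bits are unaffected by moves.

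Single moves make $\{0,1\}\times\mathcal W$ a connected graph. Each of its two layers is connected, and (12) joins $(1,\square^r)$ to $(0,[\gamma]\square^{r-1})$.

Put $\bar\delta=(2|\mathcal W|)^{-2}$. For $|\delta|\le\bar\delta$, there is a coupling of

$$\mathrm{Ber}(\tfrac12)\otimes\mathrm{Unif}(\mathcal W)\quad\text{and}\quad\mathrm{Ber}(\tfrac12+\delta)\otimes\mathrm{Unif}(\mathcal W)\tag{A5}$$

supported on equal or adjacent vertices. To obtain it, route the difference of the two laws along a spanning tree. Each edge carries at most $|\delta|$, so the outflow from a vertex is at most $2|\mathcal W||\delta|\le1/(2|\mathcal W|)$, which is its initial mass. Move the prescribed mass across each edge and leave the rest in place.

**Step 2: segments.** A *sweep* replaces the adjacent pairs of a word by $\approx$-equivalent pairs, in order from left to right. A *segment* receives the queue content $J$ and uses fresh randomness to produce three things:

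- an input word;
- an intermediate word, obtained from the input by a sweep;
- an output word and a new content $J'$, obtained by passing the intermediate bits through allowed queue steps.

Segments can be concatenated, since a sweep may leave unchanged each pair that straddles two segments.

We say that a segment *takes $\vartheta$ to $\vartheta'$* if, for $J\sim\mathrm{Ber}(\vartheta)$, the input is independent of $J$ and the output is independent of $J'\sim\mathrm{Ber}(\vartheta')$. In a concatenation with matching parameters, the inputs are mutually independent, because each is independent of all earlier segments. The outputs are also mutually independent. Indeed, by induction the earlier outputs are independent of the current content, and hence of the next output and the next content.

Let $o=(\square,0)$. We use five kinds of segments.

1. *Constant*, taking $0$ to $0$. The input and the output are $o$.
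2. *Loading*, taking $0$ to $\frac12$. The input is a blank with a uniform bit. The queue stores this bit and releases its $0$.
3. *Unloading*, taking $\frac12$ to $0$. The input is $o$. The queue releases its content and stores $0$.
4. *Bulk*, taking $\theta_i$ to $\theta_i$. The input is uniform on $\Sigma^m$, and the sweep and the queue follow their true laws under $\mathsf H_i$. By (B), the output is uniform and independent of $J'$.
5. *Converter*, taking $\vartheta$ to $\vartheta'$, where $\vartheta,\vartheta'\in[\frac1{10},\frac9{10}]$ and $|\vartheta'-\vartheta|\le\bar\delta/5$.

A converter has length $r+1$ and is defined as follows. Given $J=j$, draw the input and intermediate words from the coupling (A5) with $\delta=\delta_j$, where

$$\delta_0=\frac{\vartheta'-\vartheta}{2(1-\vartheta)},\qquad\delta_1=\frac{\vartheta'-\vartheta}{2\vartheta}.$$

Both values satisfy $|\delta_j|\le\bar\delta$. The remaining $r$ bits are independent, uniform and common to the two words. Run the queue with parameter $\vartheta'$.

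The law of the input does not depend on $j$. The first intermediate bit $a$ satisfies

$$\mathbb P(J+a=0)=(1-\vartheta)\big(\tfrac12-\delta_0\big)=\frac{1-\vartheta'}2,\qquad\mathbb P(J+a=2)=\vartheta\big(\tfrac12+\delta_1\big)=\frac{\vartheta'}2.$$

By (A5), the intermediate letters are independent of $(J,a)$. Repeated use of (B) now shows that the output is independent of $J'\sim\mathrm{Ber}(\vartheta')$. The input and the output each have letters uniform on $\#\mathcal W$ and independent uniform bits. In particular, their laws depend on neither $\vartheta$ nor $\vartheta'$.

**Step 3: the feasible pair.** Let $N=\lceil2/\bar\delta\rceil$. For each $i$, start from $J_0=0$ and concatenate, in order:

- two constant segments and a loading segment;
- $N$ converters going from $\frac12$ to $\theta_i$ in equal steps;
- a bulk segment of length $m$;
- $N$ converters going back to $\frac12$ in equal steps;
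- an unloading segment and a constant segment.

Append a final input symbol $o$, which stays in the first buffer. Reading the whole input word as $I_0A_1\cdots A_n$ gives an allowed path of the machine, with

$$n+1=m+c_0,\qquad c_0=2N(r+1)+6.$$

Add independent uniform keys, and let $Q^{(i)}$ be the resulting law on $\Omega_n$.

By Step 2, neither the law of $A^n$ nor the law of $B^n$ depends on $i$. The first and last machine transitions are deterministic and are the same for both $i$. Hence $U_1$ is a fixed function of $A^n$ and the keys, and $U_2$ is a fixed function of $B^n$ and the masked tags. The keys are uniform and independent of $A^n$, and the masked tags are uniform and independent of $B^n$. Therefore $Q^{(0)}\sim Q^{(1)}$.

At each of the $m-1$ times when the first buffer acts inside the bulk segment, the conditional law of $Z_t$ given $Z^{t-1}$ under $Q^{(i)}$ is exactly $W_i(Z_{t-1},\cdot)$. In the chain rule for divergence, these times contribute zero, and every other time contributes at most $\kappa$. Thus, for all $n\ge c_0$,

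$$e_n\le\max_iD\big(Q^{(i)}\|P_n^{(i)}\big)\le\kappa(n-m+1)=\kappa c_0.$$

Theorem 1 now gives $E=0$.
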